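\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\p}{\vec{p}}
\newcommand{\q}{\vec{q}}
\newcommand{\g}{\vec{g}}
\newcommand{\e}{\vec{e}}
\newcommand{\w}{\vec{w}}
\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\z}{\vec{z}}
\newcommand{\eps}{\varepsilon}

\title{Multi-Round Reachability in Centered Soft-Max Recommenders\\ via Convex Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

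\begin{document}
\maketitle

\begin{abstract}
Stochastic reachability measures how likely a user can make a recommendation by rating strategically. We study it in closed loop: the user can only rate or skip what a soft-max rule shows, ratings are bounded, items may repeat, and each rating triggers a gradient step on the user's factor in an otherwise fixed matrix factorization model. We assume that the item factors are nearly centered, that current predictions lie strictly inside the rating scale, that the inverse temperature $\beta$ exceeds a logarithmic threshold, and that the log-partition function has quadratic growth. For centered models, the last condition holds with high probability after a small random shift that changes no current prediction. We prove that in a number of rounds nearly linear in $\beta$, the user can approach any state whose predictions stay a fixed margin below the highest rating. For small step sizes, exceeding the highest rating by the same margin takes exponentially many rounds. At all horizons in between, reachability is bracketed by two nearby values of one convex program. The dependence on $\beta$ is optimal up to logarithms, and the conclusion fails for top-1 selection. Finally, polynomially many rounds suffice for a user who knows only the scalar parameters, the factor of the goal item, and the factors and scores of the items shown.
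\end{abstract}

\section{Introduction}

A recommender learns about a person from their reactions to the content that it chose to display. Someone who wants different content therefore faces a circular problem. To change the model they must rate informative items, and to be shown those items they may first have to change the model. Whether this circle can be broken, and how quickly, is a basic question about user agency.

\citet{curmei2021} measure agency by \emph{stochastic reachability}, the largest probability with which a user can cause an item to be recommended. For one round of ratings on a prescribed set of items, they compute it by convex optimization. They also point out two limits of their analysis: it does not cover repeated interaction, and the optimal ratings presume complete knowledge of the model. Both matter in closed loop. The audit becomes a nonlinear stochastic control problem. Under soft-max selection with parameter $\beta$, a goal item may appear with probability $e^{-\Omega(\beta)}$, so that waiting for a chance to rate it is futile.

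We address both limits for matrix factorization with gradient updates of the user factor. Our assumptions, stated in Section~\ref{sec:setting}, are that the item factors are nearly centered, that current predictions lie strictly inside the rating scale, and that the log-partition function grows quadratically around its minimizer. We also take $\beta$ above a logarithmic threshold. The answer is then governed by one polytope: the set of user factors for which no predicted rating exceeds the top of the scale. In Section~\ref{sec:computing}, we show that any point a fixed margin inside this polytope can be approached in $\tilde O(\beta)$ rounds. For small step sizes, points the same margin outside take $e^{\Omega(\beta)}$ rounds. Multi-round reachability thus reduces, up to this margin, to a convex program.

The strategy is indirect. By rating everything slightly below its prediction, a user runs gradient descent on the log-partition function, which leads from any state in the polytope to a common neutral state. The user then follows, in reverse, the path along which the \emph{goal} state would have descended. Each step needs only items that the system is already likely to show.

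In Section~\ref{sec:geometry}, we show that centered models can be given the growth condition with no change in current predictions. We also prove that the number of rounds is nearly optimal, and that top-1 selection can permanently block an item which soft-max selection makes almost certain. In Section~\ref{sec:local}, we remove the need to know the catalog, at a polynomial cost in time.

\subsection{Related Work}

Reachability was introduced for deterministic recommenders by \citet{dean2020} and extended to stochastic ones by \citet{curmei2021}. The closest work on repeated interaction is by \citet{sharma2024}. Their future-$k$ reachability is essentially the quantity studied here, except that we allow skipping and history-dependent strategies. They evaluate it with gradient-based and black-box optimizers, and we are not aware of an earlier characterization of its value. \citet{zhou2026} test the steerability of recommenders empirically. Other work models the incentives of strategic users \citep{haupt2023,cen2023}, and \citet{depasquale2026} survey recommendation as a control system.

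Steering a learner through feedback is also the subject of machine teaching and reward poisoning. In iterative teaching, the teacher selects the examples \citep{liu2017}. \citet{zhang2021} teach tabular Q-learners through rewards, and raise bounded rewards and other learners as further questions. Convex programs characterize which linear bandits and linear Markov decision processes can be attacked at sublinear cost \citep{wang2022,aguilar2026}. Those results concern no-regret learners, which explore of their own accord. The obstacle in our setting is that the learner does not.

We borrow several tools. Our feedback corrections are randomized Kaczmarz steps \citep{strohmer2009}. Reversing a process that forgets its starting point is an idea familiar from diffusion models \citep{sohl2015}. Our random shift plays the role of an isolation lemma \citep{mulmuley1987}, and its analysis is the contact set argument behind Jensen's lemma \citep[Lemma A.3]{crandall1992}. The distinction between the existence of a short path and the ability to find it with local information follows \citet{kleinberg2000}.

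\section{Reachability Over Many Rounds}\label{sec:setting}

\subsection{Closed-Loop Recommender Setting}

Fix one user and $m\geq2$ items, and scale ratings to the interval $[-1,1]$. Item $j$ has factor $\q_j\in\R^d$. We call the user's factor the \emph{state} and place the origin at its present value. Scores and recommendation probabilities are
\[
s_j(\p)=\q_j^\top\p+c_j,\qquad \pi_j(\p)=\frac{e^{\beta s_j(\p)}}{\sum_k e^{\beta s_k(\p)}},
\]
where $c_j$ is the current predicted rating, including all bias terms, and $\beta\geq1$.

In round $t=0,1,\dots$, the user is shown an item $J_t\sim\pi(\p_t)$. The user may skip it, which leaves the state unchanged, or give a rating $r_t\in[-1,1]$, which causes the update
\begin{equation}\label{eq:update}
\p_{t+1}=\p_t+\alpha\big(r_t-s_{J_t}(\p_t)\big)\,\q_{J_t}
\end{equation}
with step size $\alpha\in(0,1]$. We call the scalar multiplying $\q_{J_t}$ the \emph{push}. This is the gradient update without weight decay audited by \citet{curmei2021}, applied to one item at a time. Item factors and biases are held fixed. Items may be recommended repeatedly, as in their music and news settings.

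\begin{definition}[Multi-round reachability]
The $T$-round reachability of item $i$ is
\[
\rho_T^\star(i)=\sup\ \Prob(J_T=i)=\sup\ \E\,\pi_i(\p_T),
\]
where $\p_0=0$ and the supremum is over all randomized, history-dependent user strategies.
\end{definition}

\subsection{Conditions on the Model}

Define the top score, its sublevel polytopes, and the log-partition function by
\[
S(\p)=\max_j s_j(\p),\qquad \calP_\ell=\{\p: S(\p)\leq\ell\},\qquad H(\p)=\frac1\beta\log\sum_j e^{\beta s_j(\p)}.
\]
We write $\|\cdot\|$ for the Euclidean norm and $B(R)$ for the closed ball of radius $R$ about the origin.

\begin{definition}[Balanced and anchored models]
Let $\kappa,\mu\in(0,1]$ and $R\geq1$. A model is \emph{$(\kappa,R)$-balanced} if
\[
\|\q_j\|\leq1\ \text{ and }\ |c_j|\leq1-\kappa\ \text{ for all } j,\qquad \calP_1\subseteq B(R),\qquad \Big\|\frac1m\sum_j\q_j\Big\|\leq\frac{\kappa}{2R}.
\]
It is \emph{$\mu$-anchored} if $H$ has a minimizer $\p^\circ$ with $H(\p)\geq H(\p^\circ)+\frac\mu2\|\p-\p^\circ\|^2$ for all $\p\in\calP_1$.
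\end{definition}

The bound on $\|\q_j\|$ is a normalization, since rescaling the factors amounts to rescaling $\alpha$. We call a model \emph{centered} if $\sum_j\q_j=0$. Standard training produces centered models.

\begin{example}
The biased factorization objective of \citet[Appendix A]{curmei2021} penalizes the squared norms of the factors but not the biases. Subtracting a vector $\vec v$ from all item factors, and adding $\vec v^\top\p_u$ to the bias of each user $u$, preserves every prediction. The derivative of the penalty under this change is a nonzero multiple of $\sum_j\q_j$. Hence every stationary point of the objective is centered.
\end{example}

For a centered model we may assume that the factors span $\R^d$, and then $\calP_1$ is bounded. Indeed, suppose $\frac1m\sum_j\q_j\q_j^\top\succeq\lambda I$. For a unit vector $\w$, let $M=\max_j\q_j^\top\w$. Averaging $(M-\q_j^\top\w)(1+\q_j^\top\w)\geq0$ over $j$ gives $M\geq\lambda$, so we can take $R=2/\lambda$. A centered model with $|c_j|<1$ is therefore balanced for every sufficiently small $\kappa$. We return to anchoring in Section~\ref{sec:shift}.

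\section{Computing Multi-Round Reachability}\label{sec:computing}

\subsection{A Convex Program}

Consider the value
\begin{equation}\label{eq:program}
V_\ell(i)=\max_{\p\in\calP_\ell}\pi_i(\p)=\exp\Big(-\beta\min_{\p\in\calP_\ell}\big(H(\p)-s_i(\p)\big)\Big).
\end{equation}
The minimization is a convex program with $d$ variables and $m$ linear constraints. It involves neither the horizon nor the step size. For an accuracy $\eps\in(0,1)$, write
\[
L=\log\frac{2m\beta R}{\alpha\mu\kappa\eps}\ \geq 1.
\]
Throughout, $C$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:main}
Suppose that the model is $(\kappa,R)$-balanced and $\mu$-anchored, and that $\beta\geq CL/\kappa$. Then the following hold for every item $i$.
\begin{enumerate}
\item[(a)] If $\displaystyle T\geq T_0:=\frac{CL}{\kappa\mu}\Big(\frac1\alpha+\frac{\beta L}{\kappa\eps}\Big)$, then
\[
\rho_T^\star(i)\geq(1-\eps)\,V_{1-\kappa}(i).
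\]
If also $\alpha\leq\kappa\eps/(C\beta L)$, this is achieved using only skips and the ratings $\pm1$.
\item[(b)] If $\displaystyle\alpha\leq\frac{\kappa^3}{256R^2}$ and $\displaystyle T\leq\frac1m\exp\Big(\frac{\kappa^2\beta}{8R}\Big)$, then
\[
\rho_T^\star(i)\leq(1+\eps)\,V_{1+\kappa}(i).
\]
\end{enumerate}
\end{theorem}

The two bounds are close when expressed as \emph{lift}, the ratio to the baseline probability $\pi_i(0)$. Suppose $|c_j|\leq1-\kappa_0$ for all $j$, and take $\kappa<\kappa_0$. The function $\ell\mapsto\log(V_\ell(i)/\pi_i(0))$ is concave, and it is nonnegative at $1-\kappa_0$. Therefore
\[
\log\frac{V_{1-\kappa}(i)}{\pi_i(0)}\ \geq\ \frac{\kappa_0-\kappa}{\kappa_0+\kappa}\,\log\frac{V_{1+\kappa}(i)}{\pi_i(0)}.
\]
For small $\kappa$ and $\eps$, the program determines the optimal log-lift up to a factor $1+O(\kappa/\kappa_0)$ and an additive $O(\eps)$, simultaneously for all horizons to which both parts apply.

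\subsection{Properties of the Dynamics}

We work under the hypotheses of Theorem~\ref{thm:main} for the rest of this section. In particular, $1/\beta$ and $(\log m)/\beta$ are at most $\kappa/8$, so that $S\leq H\leq S+\kappa/8$. Let
\[
\g(\p)=\nabla H(\p)=\sum_j\pi_j(\p)\q_j,\qquad \Sigma(\p)=\sum_j\pi_j(\p)\q_j\q_j^\top,\qquad |\x|_Q=\max_j|\q_j^\top\x|\leq\|\x\|.
\]
Then $\|\g\|\leq1$ and $0\preceq\nabla^2H=\beta(\Sigma-\g\g^\top)\preceq\beta I$. Directly from the definitions,
\begin{equation}\label{eq:stable}
|H(\x)-H(\y)|\leq|\x-\y|_Q,\qquad \pi_j(\x)\leq e^{2\beta|\x-\y|_Q}\pi_j(\y),\qquad \Sigma(\x)\preceq e^{2\beta|\x-\y|_Q}\Sigma(\y).
\end{equation}

\begin{lemma}\label{lem:descent}
Let $0<\eta\leq1/\beta$. The map $\y\mapsto\y-\eta\g(\y)$ is nonexpansive and does not increase $H$. If $H(\y_0)\leq1$, its iterates satisfy $\|\y_t-\p^\circ\|\leq2Re^{-\eta\mu t/4}$. Moreover, $\Sigma(\p^\circ)\succeq(\mu/\beta)I$.
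\end{lemma}

\begin{proof}
Since $H$ is convex and $\beta$-smooth, a step does not increase $H$, and $\|\g(\x)-\g(\y)\|^2\leq\beta(\g(\x)-\g(\y))^\top(\x-\y)$ \citep[Theorem 2.1.5]{nesterov2004}. The images of two points therefore satisfy
\[
\|\x^+-\y^+\|^2\leq\|\x-\y\|^2-\eta(\g(\x)-\g(\y))^\top(\x-\y)\leq\|\x-\y\|^2.
\]
The iterates lie in $\calP_1$, and $\p^\circ$ lies in its interior because $S(\p^\circ)\leq H(0)<1$. Take $\x=\p^\circ$ and use $\g(\y_t)^\top(\y_t-\p^\circ)\geq H(\y_t)-H(\p^\circ)\geq\frac\mu2\|\y_t-\p^\circ\|^2$. The squared distance to $\p^\circ$ contracts by $1-\eta\mu/2$ per step. Finally, quadratic growth at an interior point gives $\beta\Sigma(\p^\circ)\succeq\nabla^2H(\p^\circ)\succeq\mu I$.
\end{proof}

Say that an item is \emph{in range} at $\p$ if $|s_j(\p)|\leq1-\kappa/4$. On such an item, a legal rating produces any desired push of magnitude at most $\alpha\kappa/4$.

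\begin{lemma}\label{lem:range}
If $H(\p)\leq1-\kappa/4$, the item shown at $\p$ is in range with probability at least $1-e^{-\kappa\beta/4}$.
\end{lemma}

\begin{proof}
All scores are at most $H(\p)$. Since $\|\p\|\leq R$, the average score is at least $-1+\kappa/2$. By convexity of the exponential, $\sum_je^{\beta s_j(\p)}\geq me^{\beta(-1+\kappa/2)}$. Scores below $-1+\kappa/4$ contribute at most $me^{\beta(-1+\kappa/4)}$ to this sum.
\end{proof}

We will analyze strategies as though the intended push were applied even to items that are out of range. This idealized process agrees with the real one until such an item appears, and Lemma~\ref{lem:range} bounds the probability of that event.

Write $\E_t$ for expectation conditional on the history before step $t$. If $Z_t\geq0$, and $\E_tZ_{t+1}\leq Z_t+b$ with $b\geq0$ until $Z_t$ first exceeds $\lambda$, then Markov's inequality for the stopped process gives
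\begin{equation}\label{eq:maximal}
\Prob\Big(\max_{t\leq n}Z_t>\lambda\Big)\leq\frac{\E Z_0+nb}{\lambda}.
\end{equation}
We also use the inequality of \citet{freedman1975}. A sum of martingale differences, each bounded by $M$ and with conditional variances totaling at most $W$, exceeds $\zeta$ in magnitude with probability at most $2\exp(-\zeta^2/(2W+2M\zeta/3))$.

\subsection{Steering Inside the Polytope}

\begin{proposition}\label{prop:steer}
For any start $\p_0$ and goal $\p^\star$ in $\calP_{1-\kappa}$, some strategy uses at most $T_0$ rounds and, with probability at least $1-\eps/2$, ends at a state $\p$ with $|\p-\p^\star|_Q\leq\eps/(4\beta)$. If $\alpha\leq\kappa\eps/(C\beta L)$, all its ratings are $\pm1$.
\end{proposition}

\begin{proof}
For an absolute constant $C_1\geq1$ chosen below, set
\[
\zeta=\frac{\eps}{8\beta},\qquad \alpha'=\min\Big\{\alpha,\frac{\kappa\zeta}{C_1L}\Big\},\qquad \eta=\frac{\alpha'\kappa}{16},\qquad a=\frac\eta\zeta\leq\frac1{16},\qquad n=\Big\lceil\frac{4}{\eta\mu}\log\frac{4R}{\zeta}\Big\rceil.
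\]

\emph{The path.} Let $\y_t$ and $\y_t'$ be the gradient descent iterates with step $\eta$ started at $\p_0$ and $\p^\star$. Lemma~\ref{lem:descent} gives $\|\y_n-\y_n'\|\leq\zeta$. Define
\[
(\sigma_t,\z_t)=\begin{cases}(-1,\ \y_t)&0\leq t<n,\\ (+1,\ \y'_{2n-1-t})&n\leq t<2n,\end{cases}
\qquad \x_0=\p_0,\quad \x_{t+1}=\x_t+\sigma_t\eta\,\g(\z_t).
\]
Then $\x_t=\y_t$ for $t\leq n$, and $\x_t=\y'_{2n-t}+\y_n-\y'_n$ for $t\geq n$. Hence $\|\x_t-\z_t\|\leq\zeta+\eta$ and $\|\x_{2n}-\p^\star\|\leq\zeta$. It remains to keep the error $\e_t=\p_t-\x_t$ within $|\e_t|_Q\leq\zeta$. While this holds, $|\p_t-\z_t|_Q\leq33\zeta/16$. By \eqref{eq:stable}, the distributions $\pi(\p_t)$ and $\pi(\z_t)$ are then within a factor $2$ of each other, and $H(\p_t)\leq1-7\kappa/8+3\zeta\leq1-\kappa/4$.

\emph{The ratings.} On seeing item $J=J_t$, the user computes the intended push
\[
u_t=\frac{\pi_J(\z_t)}{\pi_J(\p_t)}\big(\sigma_t\eta-a\,\q_J^\top\e_t\big),\qquad |u_t|\leq4\eta=\frac{\alpha'\kappa}{4}.
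\]
If $J$ is in range, the user draws $\tilde r\in\{-1,1\}$ with mean $s_J(\p_t)+u_t/\alpha'$ and gives the rating
\[
r_t=(1-\alpha'/\alpha)\,s_J(\p_t)+(\alpha'/\alpha)\,\tilde r\ \in[-1,1].
\]
This equals $\pm1$ when $\alpha'=\alpha$. The resulting push $U_t=\alpha'(\tilde r-s_J(\p_t))$ has mean $u_t$ and magnitude at most $2\alpha'$. If $J$ is out of range, the idealized process takes $U_t=u_t$.

\emph{The error.} The importance weight replaces $\pi(\p_t)$ by $\pi(\z_t)$ in the mean update, so $\E_t[U_t\q_J]=\sigma_t\eta\g(\z_t)-a\Sigma(\z_t)\e_t$. Therefore
\[
\e_{t+1}=A_t\e_t+\boldsymbol\xi_t,\qquad A_t=I-a\Sigma(\z_t),
\]
where the matrices $A_t$ are deterministic and
\[
\E_t\boldsymbol\xi_t=0,\qquad \|\boldsymbol\xi_t\|\leq4\alpha',\qquad \E_t\boldsymbol\xi_t\boldsymbol\xi_t^\top\preceq4\alpha'^2\Sigma(\p_t)\preceq8\alpha'^2\Sigma(\z_t).
\]
For the analysis, continue this recursion with $\boldsymbol\xi_t=0$ from the first time that $|\e_t|_Q>\zeta$.

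Fix an item $j$ and a time $k\leq2n$. Put $\vec v_k=\q_j$ and $\vec v_t=A_t\vec v_{t+1}$ for $t<k$, so that $\q_j^\top\e_k=\sum_{t<k}\vec v_{t+1}^\top\boldsymbol\xi_t$. Since $0\preceq A_t\preceq I$, we have $A_t^2\preceq A_t$, and so
\[
a\,\vec v_{t+1}^\top\Sigma(\z_t)\vec v_{t+1}\leq\|\vec v_{t+1}\|^2-\|\vec v_t\|^2.
\]
This telescopes. The conditional variances of the sum total at most $8\alpha'^2/a=128\alpha'\zeta/\kappa$, regardless of $k$, and its terms are bounded by $4\alpha'$. Freedman's inequality gives
\[
\Prob(|\q_j^\top\e_k|>\zeta)\leq2\exp\Big(-\frac{\kappa\zeta}{260\alpha'}\Big)\leq2e^{-C_1L/260}.
\]
By a union bound and Lemma~\ref{lem:range}, the real strategy fails with probability at most $4nme^{-C_1L/260}+2ne^{-\kappa\beta/4}$. We have $nm/\eps\leq C_1e^{O(L)}$ with an absolute implied constant. Choosing first $C_1$ and then $C$ large makes the failure probability at most $\eps/2$. It also ensures that $2n\leq T_0$, and that $\alpha'=\alpha$ whenever $\alpha\leq\kappa\eps/(C\beta L)$.
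\end{proof}

The telescoping step is why the user never has to wait for unlikely items. The matrix $\Sigma(\z_t)$ may be nearly singular, so that errors in some directions cannot be corrected. But the same matrix governs the noise, and so errors do not accumulate in those directions.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Proposition~\ref{prop:steer} to a maximizer $\p^\star$ of \eqref{eq:program} with $\ell=1-\kappa$, and skip all remaining rounds. By \eqref{eq:stable}, $\E\pi_i(\p_T)\geq(1-\eps/2)e^{-\eps/2}\pi_i(\p^\star)\geq(1-\eps)V_{1-\kappa}(i)$.
\end{proof}

\subsection{Confinement to the Polytope}

Well outside $\calP_1$, the likely items have predictions above the highest rating. Any rating of such an item pulls the state back toward the polytope.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $D(\p)$ be the distance from $\p$ to $\calP_1$, and let $\omega=\kappa^2/(8R)$. If $S(\p)>1$, take $\theta=\kappa/(S(\p)-1+\kappa)$. Convexity and $S(0)\leq1-\kappa$ give $\theta\p\in\calP_1$. Thus
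\begin{equation}\label{eq:errorbound}
D(\p)\leq\frac{1-\theta}{\theta}\|\theta\p\|\leq\frac R\kappa\big(S(\p)-1\big).
\end{equation}

Suppose the shown item $J$ has score $s\geq1+2\alpha$. Any response moves $\p$ to $\p-u\q_J$ with $0\leq u\leq\alpha(s+1)\leq2(s-1)$. For $\z\in\calP_1$ we have $\q_J^\top(\p-\z)\geq s-1$, and hence
\[
\|\p-u\q_J-\z\|^2\leq\|\p-\z\|^2-2u(s-1)+u^2\leq\|\p-\z\|^2.
\]
Such a round cannot increase $D$.

Call round $t$ \emph{rare} if $D(\p_t)\geq\kappa/2$ and $s_{J_t}(\p_t)<1+2\alpha$. The first condition implies $S(\p_t)\geq1+4\omega$ by \eqref{eq:errorbound}. Since $\alpha\leq\omega$, each round is rare with conditional probability at most $me^{-2\beta\omega}$.

While $D\leq\kappa$, a round moves the state by at most $\alpha(R+3)\leq4\alpha R\leq\kappa\omega/8$. Suppose $D$ exceeds $\kappa$ by time $T$. Consider the first time that it does, and the last earlier time with $D<\kappa/2$. Apart from the first round in between, only rare rounds increase $D$. So there are more than $4/\omega-1\geq3/\omega$ rare rounds. With $k=\lceil3/\omega\rceil$, a union bound over their times shows that this has probability at most
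\[
(Tme^{-2\beta\omega})^k\leq e^{-\beta\omega k}\leq e^{-3\beta}.
\]
Otherwise $D(\p_T)\leq\kappa$, which implies $\p_T\in\calP_{1+\kappa}$. Thus $\rho_T^\star(i)\leq V_{1+\kappa}(i)+e^{-3\beta}$. To finish, note that $V_{1+\kappa}(i)\geq\pi_i(0)\geq e^{-2\beta}/m$ and $me^{-\beta}\leq\eps$.
\end{proof}

\section{Geometry of Multi-Round Reachability}\label{sec:geometry}

We now show that anchoring is available to the designer of any centered model. We then compare soft-max with top-1 selection, which also shows that the horizon $T_0$ is nearly optimal.

\subsection{Anchoring Without Changing Predictions}\label{sec:shift}

Some condition beyond centering is needed.

\begin{example}\label{ex:trap}
Take factors $(\pm1,0)$ with offset $0$, and factors $(0,\pm1)$ with offset $-1/2$. For the item $i$ with factor $(0,1)$, the state $\p=(0,1)$ shows that $V_{3/4}(i)\to1$ as $\beta\to\infty$. However, the second coordinate of the state remains zero until one of the last two items is shown. Hence $\rho_T^\star(i)\leq2(T+1)e^{-\beta/2}$.
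\end{example}

Such traps are fragile. Consider the \emph{shifted} model with factors $\q_j-\vec v$ and the same offsets $c_j$. As in Section~\ref{sec:setting}, the user biases absorb the shift, so every current prediction for every user is preserved. The map $\p\mapsto\pi(\p)$ is also unchanged. Only the response to future ratings differs.

\begin{proposition}\label{prop:shift}
Consider a centered $(\kappa,R)$-balanced model, normalized so that $\|\q_j\|\leq1/2$, with $\beta\geq(\log m)/\kappa$. Draw $\vec v$ uniformly from $B(\sigma)$, where $\sigma=\kappa/(4R)$. The shifted model is $(\kappa,2R)$-balanced. For each $\delta\in(0,1)$, with probability at least $1-\delta$ it is $\mu$-anchored with
\[
\mu=\frac{\delta\kappa}{8dR^2}.
\]
\end{proposition}

\begin{proof}
The shift subtracts $\vec v^\top\p$ from both $S$ and $H$. We have $S\geq1$ on the sphere of radius $R$, and $S(0)\leq1-\kappa$. For $\|\p\|=\lambda R$ with $\lambda\geq1$, convexity gives $S(\p)\geq1+\kappa(\lambda-1)$. So $S(\p)-\vec v^\top\p>1$ when $\lambda\geq2$, and the shifted polytope lies in $K=B(2R)$. The other conditions for balance are immediate. Since $H(0)\leq1$, any minimizer of $H(\p)-\vec v^\top\p$ over $K$ is a global minimizer.

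Let $G$ be the set of $\vec v\in B(\sigma)$ for which some $\x\in K$ satisfies
\begin{equation}\label{eq:contact}
H(\p)-\vec v^\top\p\geq H(\x)-\vec v^\top\x+\tfrac\mu2\|\p-\x\|^2\qquad\text{for all }\p\in K.
\end{equation}
This set is compact, and each of its elements gives a $\mu$-anchored model. For $\y\in B(\sigma-2\mu R)$, choose a minimizer $\x_\y$ of $H(\p)-\frac\mu2\|\p\|^2-\y^\top\p$ over $K$, and set $\vec v_\y=\y+\mu\x_\y$. Rearranging the minimality of $\x_\y$ gives \eqref{eq:contact}, so $\vec v_\y\in G$.

Adding the minimality inequalities for two points $\y,\y'$ gives $(\y-\y')^\top(\x_\y-\x_{\y'})\geq0$. Hence $\|\vec v_\y-\vec v_{\y'}\|\geq\|\y-\y'\|$. The ball $B(\sigma-2\mu R)$ is therefore the image of a subset of $G$ under a $1$-Lipschitz map, which cannot increase Lebesgue outer measure. It follows that
\[
\Prob(\vec v\in G)\geq(1-2\mu R/\sigma)^d=(1-\delta/d)^d\geq1-\delta.\qedhere
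\]
\end{proof}

For fixed $\kappa$, $\eps$ and $\delta$, and $\beta$ above the logarithmic threshold, Theorem~\ref{thm:main} thus applies to the shifted model with
\[
T_0=\tilde O\big(dR^2(\beta+1/\alpha)\big).
\]
The size of the catalog enters only through logarithms. In one round, \citet{curmei2021} reconcile accuracy with reachability by adding a latent dimension, assuming unbounded ratings and a rich set of action items. The shift serves a different purpose: it ensures that the recommendations themselves supply enough action items over time.

\subsection{Comparison With Deterministic Recommendation}

For a fixed model and large $\beta$, anchoring follows from uniqueness in a linear program, and the two bounds of Theorem~\ref{thm:main} meet.

\begin{corollary}\label{cor:limit}
Fix a centered model with $\|\q_j\|\leq1$ and $|c_j|<1$ for which $S$ has a unique minimizer. Let $\beta\to\infty$ and $\alpha\to0$, with $\alpha\geq1/\beta$, $T\geq\beta\log^3\beta$, and $\log T=o(\beta)$. Then
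\[
-\frac1\beta\log\rho_T^\star(i)\ \longrightarrow\ \min_{\p\in\calP_1}\big(S(\p)-s_i(\p)\big).
\]
If $i$ is the unique top item at some point of $\calP_1$, then $\rho_T^\star(i)\to1$.
\end{corollary}

\begin{proof}
We first find a value of $\mu$ that does not depend on $\beta$. Let $\x$ minimize $S$, and let $A$ be the set of top items at $\x$. By uniqueness and compactness, there is a $\gamma\in(0,1]$ with $\max_{j\in A}\q_j^\top\w\geq\gamma$ for every unit vector $\w$. Thus $S(\p)\geq S(\x)+\gamma\|\p-\x\|$. It follows that $\calP_1\subseteq B(R)$ for some $R\geq1$, and that $H$ has a minimizer with $\|\p^\circ-\x\|\leq(\log m)/(\gamma\beta)$.

Within distance $1/\beta$ of $\p^\circ$, each item in $A$ has probability at least $b=e^{-2}m^{-1-2/\gamma}$, by \eqref{eq:stable}. In every direction, $A$ contains one item with projection at least $\gamma$ and one with projection at most $-\gamma$. Hence $\nabla^2H\succeq\beta b\gamma^2I$ on this ball. By convexity, $H(\p)-H(\p^\circ)\geq\frac12b\gamma^2\min\{\beta h^2,h\}$, where $h=\|\p-\p^\circ\|$. For large $\beta$ we have $h\leq2R$ on $\calP_1$, so we may take $\mu=b\gamma^2/(2R)$.

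For fixed small $\kappa$ and $\eps$, we now have $T_0=O(\beta\log^2\beta)$, and both parts of Theorem~\ref{thm:main} eventually apply. The quantity $-\beta^{-1}\log V_\ell(i)$ is within $(\log m)/\beta$ of $\min_{\calP_\ell}(S-s_i)$. This minimum is finite and convex in $\ell$ near $1$, hence continuous there. Letting $\kappa\to0$ proves the first claim. For the second, moving the given point slightly toward the origin shows that $V_{1-\kappa}(i)\to1$ for small $\kappa$. Then let $\eps\to0$.
\end{proof}

In one round, soft-max reachability approaches top-1 reachability as $\beta\to\infty$, ties aside \citep[Proposition 1]{curmei2021}. This correspondence breaks down when the horizon grows with $\beta$.

\begin{proposition}\label{prop:lower}
For each $\theta\in(0,1/10]$, there is a centered model with six items in $\R^2$ which is $(1/4,2/\theta)$-balanced and $(\theta^2/18)$-anchored for every $\beta\geq1$. It has an item $i$ such that $V_{3/4}(i)\geq1-5e^{-\beta/5}$, while for all $\alpha\in(0,1]$ and all $T$,
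\[
\rho_T^\star(i)\leq\theta^2T\min\{190/\beta,\ 5\alpha\}+2(T+1)e^{-0.08\beta}.
\]
Under top-1 selection with any tie-breaking rule, no strategy ever causes $i$ to be shown.
\end{proposition}

\begin{proof}
Take four \emph{main} items with factors $\frac12(a\theta,b)$ for $a,b\in\{-1,1\}$ and offset $0$. Take two \emph{side} items with factors $(\pm\theta,0)$ and offset $-0.3$. In the coordinates $X=\theta p_1/2$ and $Y=p_2/2$, the scores are $aX+bY$ and $\pm2X-0.3$. Let $i$ be the item with score $2X-0.3$. The state $(X,Y)=(1/2,0)$ gives the bound on $V_{3/4}(i)$.

On $\calP_1$, the quantity $M=|X|+|Y|$ satisfies $\theta\|\p\|/2\leq M\leq1$, which gives balance. Each main item has probability at least $1/6$ at the origin. By symmetry,
\[
e^{\beta(H(\p)-H(0))}=\sum_j\pi_j(0)\cosh(\beta\q_j^\top\p)\geq\tfrac23+\tfrac13\cosh(\beta M)\geq\cosh(\beta M)^{1/3}.
\]
So the origin minimizes $H$, and on $\calP_1$ we have $H(\p)-H(0)\geq\frac13\log\cosh M\geq M^2/9\geq\theta^2\|\p\|^2/36$.

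Now define
\[
\phi=\big||X|-\theta^2|Y|\big|=\min\{|X-\theta^2Y|,\ |X+\theta^2Y|\},
\]
and stop when $\phi>0.2$ or a side item is shown. A push $u$ on the main item $(a,b)$ adds $\frac u4(a\theta^2,b)$ to $(X,Y)$. In particular, a rating $r$ gives $Y^+=(1-\frac\alpha4)Y+\frac\alpha4b(r-aX)$. By induction, $|Y|\leq2$ up to and including the stopping time, and $|X|\leq0.22$ while $\phi\leq0.2$. The side items then trail the top score by at least $0.08$. They account for the term $2(T+1)e^{-0.08\beta}$.

A push on $(a,b)$ preserves $X-ab\theta^2Y$, so $\phi^+\leq|X-ab\theta^2Y|$. If $abXY\geq0$, this says that $\phi^+\leq\phi$. Every top-scoring main item has $abXY\geq0$. Under top-1 selection $\phi$ therefore stays at zero, and $i$ is never shown.

If $abXY<0$, then $\phi^+\leq|X|+\theta^2|Y|$. There are at most two such items, and they trail the top score by at least $\Delta=2\min\{|X|,|Y|\}$. Let $\psi=(\phi-0.1)_+$. If $|X|\leq0.08$, then $\psi^+=0$. Otherwise $\Delta\geq2|Y|/25$, and $\psi$ increases by at most $2\theta^2|Y|\leq25\theta^2\Delta$. Its expected increase per round is thus at most $50\theta^2\Delta e^{-\beta\Delta}\leq19\theta^2/\beta$. By \eqref{eq:maximal}, the process stops with $\phi>0.2$ by time $T$ with probability at most $190\theta^2T/\beta$.

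Finally, $|u|\leq4\alpha$, so $X$ moves by at most $\alpha\theta^2$ per round. Stopping with $\phi>0.2$ requires $|X|>0.2$, and hence $5\alpha\theta^2T>1$. So the probability of this event is also at most $5\alpha\theta^2T$.
\end{proof}

For $\beta$ above the logarithmic threshold, these models need $\Omega((\beta+1/\alpha)/\mu)$ rounds. With constant $\kappa$ and $\eps$, the horizon $T_0$ is therefore optimal up to a factor $O(L^2)$. The example also shows what randomness gives the user. The route to the goal follows a ridge on which two items are nearly tied. Soft-max selection lets the user promote both, gaining on the order of $1/\beta$ at a time, whereas top-1 selection only offers the current leader.

Honest ratings are no substitute for steering. In the same model, consider a user whose true preferences are $(X,Y)=(1/2,0)$, so that $i$ is their favorite item. At the state $(1/4,1/4)$, the top item is predicted exactly and all others trail by at least $0.3$. An honest user stays there for at least $e^{0.3\beta}/5$ rounds in expectation. Proposition~\ref{prop:steer} takes the same user to their true preferences in $\tilde O(\beta)$ rounds.

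\section{Reachability Without Knowledge of the Catalog}\label{sec:local}

The strategy above computes a descent path from the goal, which requires the entire catalog. We now show that the same value is within reach of a user who learns about items only as they appear.

\begin{definition}[Local strategy]
A strategy for item $i$ is \emph{local} if it depends only on $\q_i$, on the numbers $\alpha,\beta,\kappa,\mu,R,\eps$, and on the factors $\q_{J_t}$ and scores $s_{J_t}(\p_t)$ of the items shown so far. It may randomize and remember its own actions.
\end{definition}

A local user can compute the state from \eqref{eq:update}, but is not given $H$, $\pi$, the polytope, or a goal state.

\begin{theorem}\label{thm:local}
Suppose that the model is $(\kappa,R)$-balanced and $\mu$-anchored, and that $\beta\geq CL/\kappa$. For every item $i$, a local strategy using skips and ratings in $[-1,1]$ achieves
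\[
\Prob(J_T=i)\geq(1-\eps)\,V_{1-\kappa}(i)\qquad\text{for all }\ T\geq\Big(\frac{2\beta R}{\alpha\mu\kappa\eps}\Big)^{C}.
\]
\end{theorem}

\subsection{Small Moves in Any Direction}

Moves in most directions may be unavailable at the current state, but all are available near $\p^\circ$. The user can descend to $\p^\circ$, make a small move there, and carry it back by retracing the recorded descent.

\begin{lemma}\label{lem:move}
Assume the hypotheses of Theorem~\ref{thm:local}. Let $0<\zeta\leq1/(8\beta)$ and $\delta\in(0,1)$. Suppose that the current state $\x_0$ has $H(\x_0)\leq1-\kappa/2$, and let $\w$ be a given vector with $\|\w\|\leq1/(8\beta)$. In $N\leq(2\beta R/(\alpha\mu\kappa\zeta\delta))^{O(1)}$ rounds, a local user can end within distance $\zeta$ of $\x_0+\w$ with probability at least $1-\delta-Ne^{-\kappa\beta/4}$.
\end{lemma}

\begin{proof}
Set
\[
\tau=\frac4\mu\log(16\beta R),\qquad \nu=\frac{\delta\zeta^2}{54\tau},\qquad \eta=\frac{\alpha\kappa\delta\nu^2}{6\tau},\qquad a=\frac\eta\nu,\qquad n=\Big\lceil\frac\tau\eta\Big\rceil.
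\]
Then $n\eta\leq2\tau$, $\eta\leq a\leq\nu\leq\zeta/2$, and $a\leq\alpha\kappa/4$. For the analysis only, let $\y_t$ be gradient descent with step $\eta$ from $\x_0$. Lemma~\ref{lem:descent} gives $\|\y_n-\p^\circ\|\leq1/(8\beta)$. To \emph{pursue} a point $\z$ at state $\p$ means to apply the push $a\q_J^\top(\z-\p)$ to the shown item $J$.

\emph{Descent.} For $n$ rounds, apply the push $-\eta$ and record the states $\x_{t+1}=\x_t-\eta\q_{J_t}$. Since $\E_t\q_{J_t}=\g(\x_t)$ and the gradient map is nonexpansive,
\[
\E_t\|\x_{t+1}-\y_{t+1}\|^2\leq\|\x_t-\y_t\|^2+\eta^2.
\]
By \eqref{eq:maximal}, all $\|\x_t-\y_t\|\leq\nu$ except with probability $n\eta^2/\nu^2\leq\delta/3$. Condition on a recorded path with this property.

\emph{Displacement.} Pursue $\x_n+\w$ for $\lceil\frac{3\beta}{a\mu}\log\frac{3}{\delta\nu^2}\rceil$ rounds. The error $\e=\p-\x_n-\w$ starts at $-\w$ and obeys $\|\e^+\|^2\leq\|\e\|^2-a(\q_J^\top\e)^2$. Hence $\|\p-\p^\circ\|\leq2\|\w\|+\nu+1/(8\beta)\leq1/(2\beta)$ throughout. By \eqref{eq:stable} and Lemma~\ref{lem:descent}, $\Sigma(\p)\succeq\frac{\mu}{3\beta}I$. So $\E\|\e\|^2$ contracts by $1-\frac{a\mu}{3\beta}$ per round, and finally $\|\e\|\leq\nu$ except with probability $\delta/3$. Condition on this as well.

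\emph{Return.} For $t=n,n-1,\dots,1$, pursue $\x_t+\w$ for one round. Now let $\e=\p-\y_t-\w$ be the error before this round, and $\e^+=\p^+-\y_{t-1}-\w$ the error after it. Initially $\|\e\|\leq2\nu$. We have
\[
\e^+=\tilde\e-\eta\g(\y_{t-1}),\qquad \tilde\e=\e-a\,\q_J\q_J^\top\big(\e-(\x_t-\y_t)\big).
\]
Expanding the square and using $a\|\q_J\|^2\leq1$ gives $\|\tilde\e\|^2\leq\|\e\|^2-a(\q_J^\top\e)^2+a\nu^2$. While $\|\e\|\leq\zeta$, we also have $\|\tilde\e-\e\|\leq a$ and $\|\p-\y_{t-1}\|\leq1/(2\beta)$. With $W=\e^\top\Sigma(\p)\e$, Cauchy--Schwarz and \eqref{eq:stable} give $(\e^\top\g(\y_{t-1}))^2\leq\e^\top\Sigma(\y_{t-1})\e\leq3W$. Conditional on the past,
\[
\E\|\e^+\|^2\leq\|\e\|^2-aW+2\eta\sqrt{3W}+a\nu^2+2\eta a+\eta^2\leq\|\e\|^2+7\eta\nu,
\]
where we used $2\eta\sqrt{3W}-aW\leq3\eta^2/a=3\eta\nu$. By \eqref{eq:maximal}, the error ever exceeds $\zeta$ with probability at most $(4\nu^2+14\tau\nu)/\zeta^2\leq\delta/3$. Otherwise the final state is within $\zeta$ of $\y_0+\w=\x_0+\w$.

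Until one of these three failures occurs, every push has magnitude at most $\alpha\kappa/4$. Every state is also within $1/(2\beta)$ of some $\y_t$, and so has $H\leq1-\kappa/4$. Lemma~\ref{lem:range} accounts for the remaining term $Ne^{-\kappa\beta/4}$.
\end{proof}

\subsection{Solving the Program Through Interaction}

Each recommendation gives an unbiased gradient for the objective in \eqref{eq:program}, and Lemma~\ref{lem:move} lets the user take the corresponding step. We handle the unknown constraints by stepping away from any that is seen to be violated, in the spirit of \citet{polyak1967}.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $f=H-s_i$, and let $\p^\star$ minimize $f$ over $\calP_{1-\kappa}$. Set
\[
\Lambda=\frac{32R}{\kappa},\qquad \Gamma=2\Lambda,\qquad \gamma=\Big(\frac{\eps\kappa}{40\beta R\Gamma}\Big)^2,\qquad K=\Big\lceil\frac{2\beta R^2}{\gamma\eps}\Big\rceil.
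\]
Start at $\z_0=0$. In iteration $k$, the user skips one item $J\sim\pi(\z_k)$ and forms
\[
\vec G_k=\q_J-\q_i+\Lambda\,\mathbf 1\{s_J(\z_k)>1-\kappa\}\,\q_J,\qquad \|\vec G_k\|\leq\Gamma.
\]
The user then moves to $\z_{k+1}$ by Lemma~\ref{lem:move}, with $\w=-\gamma\vec G_k$, $\zeta=\gamma^2$, and $\delta=\eps/(8K)$. The number of iterations is drawn uniformly from $\{0,\dots,K-1\}$, and all later items are skipped. This strategy is local and finishes within $K(N+1)$ rounds, which is polynomial as claimed. Since $N/\delta\leq e^{O(L)}$, we have $Ne^{-\kappa\beta/4}\leq\delta$ for large $C$.

For the analysis, run all $K$ iterations. Let $\mathcal E_k$ be the event that the first $k$ moves succeed and that $H(\z_0),\dots,H(\z_k)\leq1-\kappa/2$. If a move fails, define $\z_{k+1}=\z_k-\gamma\vec G_k$. Once $\mathcal E_k$ fails, freeze the sequence. On $\mathcal E_k$, the point $\z_k$ is the true state, it lies in $B(R)$, and
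\begin{equation}\label{eq:sgd}
\|\z_{k+1}-\z_k+\gamma\vec G_k\|\leq\gamma^2,\qquad \|\z_{k+1}-\z_k\|\leq2\gamma\Gamma.
\end{equation}

\emph{Feasibility.} Let $\ell=1-3\kappa/4$. Suppose that $\mathcal E_k$ holds and $H(\z_k)>\ell$, and write $\g=\g(\z_k)$. Convexity gives $\g^\top\z_k\geq H(\z_k)-H(0)\geq\kappa/8$, so $\|\g\|\geq4/\Lambda$. The indicator in $\vec G_k$ vanishes with probability at most $me^{-\kappa\beta/4}\leq1/\Lambda$. Hence
\[
\g^\top\E_k\vec G_k\geq\Lambda\|\g\|^2-2\|\g\|\geq0.
\]
By smoothness and \eqref{eq:sgd}, $\E_kH(\z_{k+1})-H(\z_k)\leq3\beta\gamma^2\Gamma^2$ in this case.

Now let $Z_k=(H(\z_k)-\ell)_+^2$, so that $Z_0=0$. On $\mathcal E_k$ we have $(H(\z_k)-\ell)_+\leq1/4$. The inequality $(x+h)_+^2\leq x_+^2+2x_+h+h^2$ then yields $\E_kZ_{k+1}\leq Z_k+6\beta\gamma^2\Gamma^2$ in all cases. By \eqref{eq:maximal}, some $H(\z_k)$ exceeds $1-\kappa/2$ with probability at most $96K\beta\gamma^2\Gamma^2/\kappa^2\leq\eps/4$. Failed moves contribute at most $2\delta K=\eps/4$. Thus $\Prob(\mathcal E_k)\geq1-\eps/2$ for all $k\leq K$.

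\emph{Optimality.} If $s_J(\z_k)>1-\kappa$, then $\q_J^\top(\z_k-\p^\star)>0$. Also $\E_k[\q_J-\q_i]=\nabla f(\z_k)$. So on $\mathcal E_k$ we have $\E_k\vec G_k^\top(\z_k-\p^\star)\geq f(\z_k)-f(\p^\star)$, and \eqref{eq:sgd} gives
\[
\E_k\|\z_{k+1}-\p^\star\|^2\leq\|\z_k-\p^\star\|^2-2\gamma\big(f(\z_k)-f(\p^\star)\big)+5\gamma^2\Gamma^2.
\]
Summing over $k$,
\[
\frac\beta K\sum_{k<K}\E\Big[\mathbf 1_{\mathcal E_k}\big(f(\z_k)-f(\p^\star)\big)\Big]\leq\frac{\beta R^2}{2\gamma K}+\frac52\beta\gamma\Gamma^2\leq\frac\eps2.
\]
Finally, $\pi_i=e^{-\beta f}$ and $e^{-x}\geq1-x$. Therefore
\[
\Prob(J_T=i)\geq\frac{\pi_i(\p^\star)}{K}\sum_{k<K}\E\Big[\mathbf 1_{\mathcal E_k}\Big(1-\beta\big(f(\z_k)-f(\p^\star)\big)\Big)\Big]\geq(1-\eps)\,V_{1-\kappa}(i).\qedhere
\]
\end{proof}

Whenever Theorem~\ref{thm:main}(b) applies at this horizon, the local user and the best fully informed user lie in the same bracket. Knowledge of the catalog then saves at most polynomial time and the gap between $V_{1-\kappa}$ and $V_{1+\kappa}$.

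\section{Discussion}

For balanced and anchored models with large $\beta$ and small steps, being restricted to recommended items costs a user time, but the lasting limit on access is the rating scale. An auditor can therefore assess long-run access with the convex program \eqref{eq:program}, without simulating an interaction. The audit separates two kinds of barrier. An item that trails the top score by a fixed amount throughout $\calP_1$ stays out of reach for exponentially long, whatever the user does. Other items may be blocked by a degenerate factorization, as in Example~\ref{ex:trap}, and a small random shift removes that barrier.

These are statements about what users can do, and not about what they typically do. The local strategy requires access to item factors and finely graded ratings, and its polynomial has high degree. The upper bound needs step sizes well below those in the experiments of \citet{curmei2021}, although the steering guarantees hold for every $\alpha\leq1$. We have not characterized the reachable set for large steps. It also remains open what happens with weight decay, with online updates of biases or item factors, and when consumed items are withdrawn.

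\end{document}
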